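\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb}
\newdimen\paravsp \paravsp=1.3ex
\def\paradot#1{\vspace{\paravsp plus 0.5\paravsp minus 0.5\paravsp}\noindent{\bf\boldmath{#1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\vskip 1ex}
\def\eps{\varepsilon}
\def\E{\mathbf{E}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}

\begin{document}

\title{\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Rational Agents Can Be Asymptotically Optimal
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an agent which only maximizes expected reward under one
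fixed belief can learn to act optimally in every computable
environment. This is known to fail for AIXI, and earlier
asymptotically optimal agents rely on added exploration, posterior
sampling or optimism. We keep exact rationality and weaken
universality by an arbitrarily small amount. Given a countable class
of stochastic environments and a function $g$ increasing to infinity,
we construct a belief that dominates each environment up to a factor
$O(g(t))$ and whose optimal policies are all weakly asymptotically
optimal. One belief serves any countable family of tasks with sublinear
effective horizons. With geometric discounting, almost surely at most
$g(T)$ of the first $T$ steps are $\eps$-suboptimal for large $T$. For
computable environments and tasks there is a lower semicomputable
version, which differs from the belief of AIXI by a factor that grows
more slowly than every unbounded nondecreasing computable function. We
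also obtain exactly rational players who learn to play best responses
to each other in unknown games with private observations.
\def\contentsname{\centering\normalsize Contents}\setcounter{tocdepth}{1}
{\parskip=-2.7ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}

We ask whether rationality is compatible with learning to act well. An
agent takes actions and receives percepts in an unknown environment,
which need not be Markov, ergodic or stationary. It is rational if it
maximizes expected reward under a probabilistic belief that is fixed in
advance and changes only by conditioning. It is weakly asymptotically
optimal if, on average over time, its value in the true environment
approaches the best value attainable from where it is.

In \cite{SH11}, simple axioms on accepting and rejecting contracts are
shown to force a decision maker to have such a belief, one belief for
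all tasks. That article calls a belief universal for a class if it
gives every member a fixed positive weight. Like \cite{Hut02}, it
proves asymptotic optimality under the assumption that the class
admits self-optimizing policies. For the class of all computable
environments, the universal agent AIXI \cite{Hut05} was conjectured to
be weakly asymptotically optimal. This was refuted in
\cite{Ors10,Ors13}, where it is shown that the agent stops exploring.
The remaining optimality properties of AIXI were then shown to be
trivial or dependent on the prior \cite{LeH15}.

The positive results that followed change the decision rule. Exploration
phases are added in \cite{LH11,Lat13}, and in \cite{CCH19} they are
randomized to give almost sure convergence of the value for bounded
horizons. In \cite{SH15} the rationality axioms are weakened to permit
optimism. In \cite{LLOH16} the agent follows an environment sampled from
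the posterior. A recent model-free agent is asymptotically
$\eps$-optimal under a grain of truth condition \cite{KimL26}. None of
these agents is defined as an exact maximizer for a fixed belief. For
exact maximizers, the guarantees we know of restrict the learning
problem \cite{Hut02,SH11,FH26}.

We show that the decision rule can be left alone. It suffices to replace
the universality condition $\xi(h)\geq c_\mu\mu(h)$ by
\begin{equation}\label{eq:near}
 \xi(h)\;\geq\;c_\mu\,\mu(h)/g(|h|),
\end{equation}
where $|h|$ is the length of the history and $g$ tends to infinity as
slowly as we please. The price in prediction is an additional
$\log g(T)$ in the bound on the total logarithmic loss of $T$ steps. In
return, every policy that is optimal for $\xi$ is nearly optimal in the
true environment outside $g(T)$ short blocks of time. This holds however
ties are broken, and with the same $\xi$ for countably many tasks at
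once.

The last point separates the result from the design of a prior that
makes an agent imitate a given algorithm. The dogmatic prior of
\cite{LeH15} enforces one computable policy. Here different tasks need
different policies, and no computable deterministic policy is weakly
asymptotically optimal in all computable environments \cite{LH11}.

Our belief usually predicts as a Bayes mixture does. Occasionally it
holds a \emph{trial}, during which it gives nearly all its weight to one
hypothesis. Several ingredients are borrowed. Following a promising
hypothesis until it fails is the explore-or-exploit argument of
\cite{KS02,BT02}, and slowly growing finite classes appear in
\cite{SH15}. Exploration is controlled through the movement of the
posterior in \cite{Lat13,LLOH16}. A slowly growing bias in an estimator
is used in \cite{KB82}, and \cite{DS96} derives exploration from a
belief that the world changes. The new difficulty is that a rational
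agent foresees its own trials. A hypothesis that is promising for one
task can be a threat for another, and a threat that the agent avoids is
never refuted. We resolve this by placing the trials through backward
induction, so that each hypothesis is compared with the belief's own
continuation, later trials included.

Section \ref{two} contains the definitions. Section \ref{three} treats
finitely many environments and tasks and contains the main argument. In
Section \ref{four} we pass to countable classes and then to a lower
semicomputable belief. Section \ref{five} applies the result to games.

\section{Rational Agents for Families of Tasks}\label{two}

The set $\cA$ of actions and the set $\cE$ of percepts are finite, with
at least two elements each. A history is a string
$h=a_1e_1\ldots a_te_t$, its length is $|h|=t$, and $h\preceq h'$ means
that $h'$ extends $h$.

\subsection{Environments and Beliefs}

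\begin{definition}[Environment, Policy]
An environment $\mu$ gives a probability vector $\mu(\cdot|ha)$ on $\cE$
for every history $h$ and action $a$. A policy $\pi$ gives a probability
vector $\pi(\cdot|h)$ on $\cA$ for every $h$.
\end{definition}

For $h\preceq h'$ we write $\mu(h'|h)$ for the product of the
probabilities of the percepts by which $h'$ extends $h$, and $\pi(h'|h)$
for the corresponding product for the actions. We let
$\mu(h)=\mu(h|\emptyset)$. The interaction of $\pi$ and $\mu$ has law
$P^\pi_\mu$, and $h_t$ is the history after $t$ steps.

\begin{definition}[Belief]
A belief is a function $\xi$ from histories to $[0,1]$ such that
$\sum_e\xi(hae)\leq\xi(h)$ for all $h$ and $a$. If $\xi(h)>0$ we let
$\xi(h'|h)=\xi(h')/\xi(h)$. The belief is proper if $\xi(\emptyset)=1$
and equality always holds.
\end{definition}

A proper belief defines a countably additive probability on infinite
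histories for every policy. Improper beliefs, also called chronological
semimeasures, are needed only in Section \ref{sec:comp}.

\subsection{Tasks and Rational Policies}

\begin{definition}[Task, Value]
A task consists of a reward function $r$ from histories to $[0,1]$ and
discounts $\gamma_m\geq0$ with $0<\Gamma_t:=\sum_{m>t}\gamma_m<\infty$
for all $t$. For an environment $\nu$, or a belief with $\nu(h)>0$, the
value of $\pi$ at a history $h$ of length $t$ is
$$
 V^\pi_\nu(h)=\frac1{\Gamma_t}\sum_{m>t}\gamma_m
 \sum_{h'\succeq h,\ |h'|=m}\pi(h'|h)\,\nu(h'|h)\,r(h').
$$
We let $V^*_\nu(h)=\sup_\pi V^\pi_\nu(h)$.
\end{definition}

\begin{definition}[Rational policy]
A policy is $\eta$-rational for a belief $\xi$ and a task if
$V^\pi_\xi(h)\geq V^*_\xi(h)-\eta$ whenever $\xi(h)>0$. It is rational
if this holds with $\eta=0$.
\end{definition}

A deterministic rational policy always exists \cite[Theorem 10]{LH14}.
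The effective horizon of a task is
$H_t(\delta)=\min\{H\geq1\mid\Gamma_{t+H}\leq\delta\Gamma_t\}$. It is
\emph{sublinear} if $H_t(\delta)=o(t)$ for each $\delta>0$. We call a
task \emph{geometric} if $\gamma_m=\gamma^m$ for some real
$\gamma\in(0,1)$ and $r$ depends only on the last action and percept.

\subsection{Learning}

When $\pi$ is used for a task in the environment $\mu$, its gap at time
$t$ is
$$
 \Delta_t=V^*_\mu(h_t)-V^\pi_\mu(h_t).
$$
The policy is \emph{weakly asymptotically optimal} in $\mu$ if
$\frac1T\sum_{t<T}\Delta_t\to0$ almost surely under $P^\pi_\mu$. We will
prove something more precise by counting the stretches of time in which
the gap is large.

\begin{definition}[Blocks]
Fix integers $0=t_0<t_1<\cdots$, called boundaries. Block $b$ is the set
of times $[t_b,t_{b+1})$. For $t$ in block $b$ we write $t^+=t_{b+2}$.
A task fits the blocks if $\Gamma_{t_{b+1}}/\Gamma_{t_b}\to0$.
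\end{definition}

For a task that fits, $\Gamma_{t^+}/\Gamma_t\to0$, since the interval
from $t$ to $t^+$ contains a whole block. All geometric tasks fit as
soon as the block lengths tend to infinity. By an \emph{order} we mean a
nondecreasing unbounded function $g:\mathbb{N}\to[1,\infty)$.

\begin{definition}[Learning at rate $g$]
Let $B_\eps(T)$ be the number of blocks that contain a time $t\leq T$
with $\Delta_t>\eps$. A belief $\xi$ learns a task in $\mu$ at rate $g$
if, for all $\eps>2\eta\geq0$ and every policy $\pi$ that is
$\eta$-rational for $\xi$ and the task, $P^\pi_\mu$-almost surely
$$
 B_\eps(T)\leq g(T)\quad\mbox{for all sufficiently large }T.
$$
\end{definition}

\begin{proposition}[Real parameters]\label{p:real}
If $\xi$ learns in $\mu$ at rate $g$ every geometric task whose discount
factor and rewards lie in $\mathbb{Q}$, then it does so for every
geometric task.
\end{proposition}
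\begin{proof}
Given a geometric task and $\eps>2\eta$, choose $\delta>0$ with
$2\eta+6\delta<\eps$. The weights $((1-\gamma)\gamma^m)_{m\geq0}$ depend
continuously on $\gamma$ in $\ell^1$. Hence there is a geometric task
with parameters in $\mathbb{Q}$ all of whose values are within $\delta$
of those of the given task. An $\eta$-rational policy for the given task
is $(\eta+2\delta)$-rational for the second. A gap above $\eps$ for the
given task is a gap above $\eps-2\delta>2(\eta+2\delta)$ for the second.
\end{proof}

\section{Finite Classes of Environments}\label{three}

We first consider finitely many environments and tasks during a finite
period. It is essential that the bounds do not depend on the length of
the period. At each history we replace the task by a contract on what
happens until the end of the next block.

\begin{definition}[Schedule]
A schedule $x$ gives a number $x(h,h')\in[0,1]$ for all $h\preceq h'$
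with $|h'|=|h|^+$. Its values are
$$
 X^\pi_\nu(h)=\sum_{h'}\pi(h'|h)\,\nu(h'|h)\,x(h,h'),\qquad
 X^*_\nu(h)=\max_\pi X^\pi_\nu(h).
$$
\end{definition}

The schedule of a task is
$x(h,h')=\Gamma_t^{-1}\sum_{t<m\leq t^+}\gamma_m r(h'_m)$, where $t=|h|$
and $h'_m$ is the prefix of $h'$ of length $m$. If $\nu$ loses no mass
on the extensions of $h$ up to length $t^+$, then
\begin{equation}\label{eq:trunc}
 0\leq V^\pi_\nu(h)-X^\pi_\nu(h)\leq\Gamma_{t^+}/\Gamma_t .
\end{equation}

Let $S<T$ be boundaries. A time $t$ is \emph{inner} if $S<t$ and
$t^+\leq T$. A \emph{forecast} from $h$ is an environment restricted to
the extensions of $h$ of length at most $T$. We put
$\kappa_n=n^{n^{13}+1}$.

\begin{theorem}[Finite classes]\label{thm:fin}
Let $n\geq2$ and let $z$ be a history of length $S$. Suppose that we
have environments $\mu_i$, $i\in I$, and schedules $x_j$, $j\in J$, with
$1\leq|I|\leq n$ and $|J|\leq n$. There is a forecast $\phi$ from $z$
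with the following properties.
\begin{enumerate}
\item $\phi(h|z)\geq\mu_i(h|z)/\kappa_n$ for all $i\in I$ and
$h\succeq z$ with $|h|\leq T$.
\item Let any policy $\pi$ and any $\mu_i$ continue the history $z$. With
probability at least $1-3/n^2$, the following holds for every schedule
$x_j$ and every $\delta\geq0$. If
\begin{equation}\label{eq:hyp}
 X^*_\phi(h_t)-X^\pi_\phi(h_t)\leq\delta\quad\mbox{at all inner times }t,
\end{equation}
then
\begin{equation}\label{eq:concl}
 X^*_{\mu_i}(h_t)-X^\pi_{\mu_i}(h_t)\leq2\delta+6/n
\end{equation}
at all times $t\in[S,T)$ outside at most $3n^{13}$ blocks.
\item If the $\mu_i$ and $x_j$ take values in $\mathbb{Q}$, then $\phi$
can be computed exactly from their values on histories of length at most
$T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $h\succeq z$ define the mixture and the posterior
$$
 N(h)=\frac1{|I|}\sum_{k\in I}\mu_k(h|z),\qquad
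 p_k(h)=\frac{\mu_k(h|z)}{|I|\,N(h)}.
$$
We only consider histories with $N(h)>0$. All forecasts constructed below
give probability zero to the others. Call $k$ \emph{plausible} at $h$ if
$p_k(h)\geq n^{-3}$. For such $k$, Bayes' rule says that
\begin{equation}\label{eq:bayes}
 \mu_k(h'|h)=N(h'|h)\,p_k(h')/p_k(h).
\end{equation}

\paradot{Construction}
A \emph{quota} is a function
$q:J\times\{1,\ldots,n\}\to\{0,\ldots,n^{11}\}$. We define a forecast
$\phi_{h,q}$ from $h$, for all quotas at once, by backward induction on
$|h|$. There is nothing to define when $|h|=T$.

For $|h|<T$, let $\psi_{h,q}$ be the forecast that, given the next action
$a$, draws the next percept $e$ according to $N$ and then continues with
$\phi_{hae,q}$. If $|h|$ is inner, look for a triple $(j,l,k)$ such that
$q(j,l)>0$, $k$ is plausible at $h$, and the values for the schedule
$x_j$ satisfy
\begin{equation}\label{eq:trigger}
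 X^*_{\mu_k}(h)>X^*_{\psi_{h,q}}(h)+l/n .
\end{equation}
If there is no such triple, or $|h|$ is not inner, let
$\phi_{h,q}=\psi_{h,q}$. Otherwise take the lexicographically first
triple and say that a \emph{trial} of $k$, charged to $(j,l)$, starts at
$h$. In this case
\begin{equation}\label{eq:trial}
 \phi_{h,q}(h'|h)=(1-\tfrac1n)\,\mu_k(h'|h)+\tfrac1n\,N(h'|h)
 \qquad\mbox{for }|h'|\leq|h|^+ .
\end{equation}
From a history $h'$ of length $|h|^+$ the forecast continues with
$\phi_{h',q'}$, where $q'$ is $q$ with $q(j,l)$ reduced by one.

Let $\phi=\phi_{z,q}$ for the constant quota $q=n^{11}$. The history
$h_t$ determines which trials have started and which quota $q_t$ is left
by the trials that started before $t$. If $t$ is not strictly between the
start and the end of a trial, then $\phi$ conditioned on $h_t$ is
$\phi_{h_t,q_t}$.

Along any history there are at most $n^{13}$ trials. Each loses at most a
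factor $n$ against $N$, outside trials $\phi$ predicts as $N$ does, and
$N(h)\geq\mu_i(h|z)/n$. This proves the first property. The third holds
because the induction is finite and each $X^*$ is a maximum over finitely
many deterministic policies. We now fix $\pi$ and $i$ and prove the
second.

\paradot{Few blocks are informative}
Let $\E$ denote expectation when $\pi$ and $N$ continue $z$. Under this
law the vector $p(h_t)$ is a martingale, so its squared Euclidean norm
$\Phi_t$ is a submartingale with values in $[0,1]$. For inner $t$ let
$$
 v_t=\E\big[\|p(h_{t^+})-p(h_t)\|^2\mid h_t\big]
    =\E[\Phi_{t^+}-\Phi_t\mid h_t].
$$
Call an inner time $t$ \emph{informative} if $v_t>n^{-8}$, and call a
block informative if it contains such a time.

Consider a block $b$ with $S\leq t_b$ and $t_{b+2}\leq T$. Let $\sigma$
be its first informative time, or $t_{b+2}$ if it has none. This is a
stopping time, and optional sampling gives
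$$
 n^{-8}\,\E[1_{\sigma<t_{b+2}}]\leq\E[\Phi_{t_{b+2}}-\Phi_\sigma]
 \leq\E[\Phi_{t_{b+2}}-\Phi_{t_b}].
$$
The right sides sum to at most $2$. The expected number of informative
blocks is therefore at most $2n^8$ under $N$, and at most $2n^9$ under
$\mu_i$. By Markov's inequality, their number is less than $n^{11}$ with
$\mu_i$-probability at least $1-2/n^2$.

Under $\mu_i$ the ratio $N(h_t)/\mu_i(h_t|z)$ is a nonnegative
supermartingale that starts at $1$. By the maximal inequality it stays
below $n^2$ with probability at least $1-1/n^2$, and then $i$ is plausible
at all times. From now on we assume that both of these events occur.

\paradot{Forecasts agree at uninformative times}
Let $t$ be inner and not informative. Let $\nu$ be either $\mu_k$ with
$k$ plausible at $h_t$, or $\psi_{h_t,q}$ for some quota $q$. We claim
that, for every schedule,
\begin{equation}\label{eq:agree}
 |X^\pi_\nu(h_t)-X^\pi_N(h_t)|\leq1/n .
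\end{equation}
Let $D$ be the density of $\nu$ with respect to $N$ on the extensions of
$h_t$ of length $t^+$. If $\nu=\mu_k$, put $\sigma=t$. If
$\nu=\psi_{h_t,q}$, let $\sigma$ be the first time before $t^+$ at which
this forecast starts a trial, and let $k$ be the hypothesis on trial. If
there is no such time, put $\sigma=t^+$ and note that $D=1$. A trial that
starts at $\sigma$ lasts until $\sigma^+\geq t^+$, so no second trial
affects $D$. On the event $\sigma<t^+$, equations \eqref{eq:bayes} and
\eqref{eq:trial} give
$$
 D=1+\theta\,\frac{p_k(h_{t^+})-p_k(h_\sigma)}{p_k(h_\sigma)},
$$
where $\theta$ is $1$ or $1-\frac1n$ and $p_k(h_\sigma)\geq n^{-3}$. In
all cases $|D-1|\leq n^3\|p(h_{t^+})-p(h_\sigma)\|$. By optional sampling,
$$
 \E\big[\|p(h_{t^+})-p(h_\sigma)\|^2\mid h_t\big]
 =\E[\Phi_{t^+}-\Phi_\sigma\mid h_t]\leq v_t .
$$
Hence $\E[\,|D-1|\mid h_t]\leq n^3\sqrt{v_t}\leq1/n$, which proves
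\eqref{eq:agree}.

\paradot{The agent's own quota never runs out}
Suppose that \eqref{eq:hyp} holds for $x_j$ and $\delta$. Let
$l=\lceil n\delta\rceil+3$, so that $\delta+3/n\leq l/n\leq\delta+4/n$.
If $l>n$ then \eqref{eq:concl} is trivial, so assume $l\leq n$.

Suppose that a trial of $k$, charged to $(j,l)$, starts at an
uninformative time $t$. Write $\psi=\psi_{h_t,q_t}$ and evaluate all
values at $h_t$. Then
$$
 X^*_{\mu_k}\leq X^*_\phi+\tfrac1n
 \leq X^\pi_\phi+\delta+\tfrac1n
 \leq X^\pi_N+\delta+\tfrac2n
 \leq X^\pi_\psi+\delta+\tfrac3n
 \leq X^*_\psi+\tfrac ln .
$$
The first inequality is from \eqref{eq:trial} and the second from
\eqref{eq:hyp}. The third holds by \eqref{eq:agree}, since $X^\pi_\phi$
is a convex combination of $X^\pi_{\mu_k}$ and $X^\pi_N$. The fourth is
\eqref{eq:agree} for $\psi$. The result contradicts \eqref{eq:trigger}.

Thus every trial charged to $(j,l)$ starts in an informative block.
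Different trials start in different blocks, so fewer than $n^{11}$ are
charged to $(j,l)$. It follows that $q_t(j,l)>0$ at all times.

\paradot{The remaining times are nearly optimal}
Discard the first and the last block of $[S,T)$, the informative blocks,
and the two blocks met by $[s,s^+)$ for each time $s$ at which a trial
starts. These are at most $2+n^{11}+2n^{13}\leq3n^{13}$ blocks.

A remaining time $t$ is inner and uninformative, and no trial is running
or starts at $t$. So $\phi$ conditioned on $h_t$ is $\psi_{h_t,q_t}$.
Since $q_t(j,l)>0$ and $i$ is plausible, \eqref{eq:trigger} must fail for
$(j,l,i)$. Using \eqref{eq:hyp} and then \eqref{eq:agree} twice, we get
$$
 X^*_{\mu_i}\leq X^*_\phi+\tfrac ln
 \leq X^\pi_\phi+\delta+\tfrac ln
 \leq X^\pi_{\mu_i}+\delta+\tfrac{l+2}n
 \leq X^\pi_{\mu_i}+2\delta+\tfrac6n .
$$
\end{proof}

Trials charged to other tasks can mislead the agent without teaching it
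anything. The proof tolerates this because those that take place use up a
finite quota, while those that only threaten to take place are included
in $\psi$.

\section{Countable Classes of Environments}\label{four}

We now apply Theorem \ref{thm:fin} in successive periods, admitting one
more environment and one more task in each. Since the cost of a period
does not depend on its length, long periods make the total cost grow
slowly.

\begin{theorem}[Rational learning]\label{thm:main}
Let $\cM$ be a countable class of environments, $\cT$ a countable set of
tasks that fit the blocks, and $g$ an order. There is a strictly positive
proper belief $\xi$ such that
\begin{enumerate}
\item for every $\mu\in\cM$ there is $c_\mu>0$ for which \eqref{eq:near}
holds for all $h$;
\item $\xi$ learns every task in $\cT$ in every $\mu\in\cM$ at rate $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_1$ draw all percepts uniformly and let $\mu_2,\mu_3,\ldots$ list
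$\cM$. Let $x_1,x_2,\ldots$ be the schedules of the tasks. Repetitions are
allowed. Put $K_n=\kappa_2\cdots\kappa_n$ and choose boundaries
$0=T_1<T_2<\cdots$ with $g(T_{n-1})\geq K_n$ for $n\geq3$. Period $n$ is
$[T_{n-1},T_n)$.

For every $n\geq2$ and every history $z$ of length $T_{n-1}$, let
$\xi(\cdot|z)$ be given up to length $T_n$ by the forecast of Theorem
\ref{thm:fin} for $\mu_1,\ldots,\mu_n$ and $x_1,\ldots,x_n$. This defines
a proper belief, which is strictly positive because $\mu_1$ is always
included.

Fix $k$. We use the first property in Theorem \ref{thm:fin} with $\mu_1$
in the periods up to $k$ and with $\mu_k$ in the later ones. For $|h|$ in
period $n$ this gives $\xi(h)\geq|\cE|^{-T_k}\mu_k(h)/K_n$. Since
$K_n\leq\kappa_2\,g(|h|)$, inequality \eqref{eq:near} holds with the
constant $c_k=|\cE|^{-T_k}/\kappa_2$.

Let $\pi$ be $\eta$-rational for task $j$ and let
$\beta_n=\sup_{t\geq T_{n-1}}\Gamma_{t^+}/\Gamma_t$ for this task, so that
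$\beta_n\to0$. By \eqref{eq:trunc}, condition \eqref{eq:hyp} holds in
period $n$ with $\delta=\eta+\beta_n$. Apply Theorem \ref{thm:fin}
conditionally on $h_{T_{n-1}}$ and use \eqref{eq:trunc} again. For
$n\geq\max(j,k,2)$ we get
\begin{equation}\label{eq:period}
 P^\pi_{\mu_k}\left(\begin{array}{c}
 \mbox{more than $3n^{13}$ blocks of period $n$ contain}\\
 \mbox{a time $t$ with }\Delta_t>2\eta+3\beta_n+6/n
 \end{array}\right)\leq\frac3{n^2}.
\end{equation}
By the Borel--Cantelli lemma, almost surely only finitely many of these
events occur. For $\eps>2\eta$ there is then a finite random constant $C$
such that $B_\eps(T)\leq C+3n^{14}$ whenever $T$ is in period $n$. For
large $n$ this is at most $K_n\leq g(T)$.
\end{proof}

\subsection{Asymptotic Optimality}

\begin{corollary}[Asymptotic optimality]\label{cor:opt}
Let $\cM$ be a countable class of environments, for example all
computable ones, and let $g$ be an order.
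\begin{enumerate}
\item Given countably many tasks with sublinear effective horizons, there
is a proper belief satisfying \eqref{eq:near} such that every rational
policy for any of these tasks is weakly asymptotically optimal in every
$\mu\in\cM$.
\item There is a proper belief satisfying \eqref{eq:near} such that for
every geometric task, every rational policy, every $\mu\in\cM$ and every
$\eps>0$, almost surely
$$
 |\{t\leq T\mid\Delta_t>\eps\}|\leq g(T)\quad\mbox{for all large }T.
$$
\end{enumerate}
\end{corollary}
\begin{proof}
1. Let $L_m(t)$ be the largest horizon $H_t(1/m)$ among the first $m$
tasks. Each $L_m(t)$ is $o(t)$, so there are integers $m(t)\to\infty$
with $L_{m(t)}(t)=o(t)$. Define $t_{b+1}=t_b+L_{m(t_b)}(t_b)$. Every task
fits these blocks, and the greatest length $\ell(T)$ of a block that starts
by time $T$ is $o(T)$. Apply Theorem \ref{thm:main} with an order
$g'\leq g$ such that $g'(T)\ell(T)=o(T)$. For each $\eps>0$ the times with
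$\Delta_t>\eps$ then have density zero almost surely.

2. Let $t_{b+1}=t_b+\lfloor\sqrt{g(t_b)}\rfloor$. Apply Theorem
\ref{thm:main} with the order $\sqrt g$ to the geometric tasks with
parameters in $\mathbb{Q}$, and then use Proposition \ref{p:real}. For
large $T$, the times to be counted lie in at most $\sqrt{g(T)}$ blocks,
each of length at most $\sqrt{g(T)}$.
\end{proof}

\begin{remark}
The known impossibility results leave little room for improvement. For the
class of deterministic computable environments, \cite[Theorem 8]{LH11}
shows that no deterministic policy achieves $\Delta_t\to0$ in all of them
when the discount is computable. So the count in the second part cannot be
bounded for all $\eps$. The same theorem shows that no deterministic policy
is weakly asymptotically optimal for $\gamma_t=1/(t(t+1))$. So the
condition on the horizon in the first part cannot be dropped. Finally,
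AIXI satisfies \eqref{eq:near} with constant $g$ and is not weakly
asymptotically optimal \cite{Ors10,Ors13}.
\end{remark}

Some restriction on the set of tasks is also needed.

\begin{proposition}[No belief serves all tasks]
There are two deterministic environments such that, for every strictly
positive proper belief $\xi$, some task with discounts $\gamma^m$ has no
rational policy that is weakly asymptotically optimal in both.
\end{proposition}
\begin{proof}
Fix actions $a\neq a'$ and percepts $e^0\neq e^1$. For $i=0,1$, let $\nu_i$
answer $a'$ with $e^i$ and all other actions with $e^0$. The task pays $3/4$
at every step except the first one at which the action differs from $a$. At
that step it pays $1$ if the action is $a'$ and the percept is the one of
$e^0,e^1$ that $\xi$ considers less likely ($e^0$ in case of a tie), and it
pays $0$ otherwise.

Under $\xi$ a first deviation earns at most $1/2$ in expectation, so a
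rational policy always plays $a$. Both environments then produce the same
history. At each time, playing $a'$ would earn $1$ in one of them, in which
$\Delta_t\geq(1-\gamma)/4$. The average gap cannot tend to zero in both.
\end{proof}

\subsection{Computable Environments}\label{sec:comp}

A belief is \emph{lower semicomputable} if its values can be computably
approximated from below. AIXI uses a lower semicomputable belief $M$ that
dominates every other such belief up to a constant factor \cite{Hut05}. We
show that our belief can be found in the same class. An environment is
computable if its conditional probabilities are, and a task is computable
if $r$, $\gamma_t$ and $\Gamma_t$ are.

\begin{theorem}[Semicomputable belief]\label{thm:comp}
Suppose that the boundaries are computable. There is a strictly positive
lower semicomputable belief $\xi$ and a constant $C$ such that, for every
computable order $g$,
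\begin{enumerate}
\item $M(h)/g(|h|)\leq\xi(h)\leq C\,M(h)$ for all sufficiently long $h$;
\item $\xi$ learns every computable task that fits the blocks, in every
computable environment, at rate $g$.
\end{enumerate}
\end{theorem}

We cannot decide which programs define environments or schedules. We
therefore make a bounded number of guesses for each period and let each new
guess outweigh the earlier ones.

\begin{proof}
Let $\mu_1,\mu_2,\ldots$ effectively list the partial computable functions
that map pairs $(h,a)$ to probability vectors with entries in $\mathbb{Q}$,
with $\mu_1$ uniform. Let $x_1,x_2,\ldots$ effectively list the partial
computable functions from pairs of histories to $\mathbb{Q}\cap[0,1]$.

Put $T_1=0$. For $n\geq2$ let $T_n$ be the first boundary that exceeds both
$T_{n-1}$ and the running time of every binary Turing machine with at most
$n$ states that halts on the blank tape. The sequence $T_n$ eventually
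exceeds every computable function of $n$ \cite{Rad62}. Consequently, for
every computable $f$ and computable order $g$,
\begin{equation}\label{eq:bb}
 g(T_{n-1})\geq f(n)\quad\mbox{for all large }n .
\end{equation}
Let $I_n$ contain the $i\leq n$ such that $\mu_i$ is defined whenever
$|h|<T_n$. Let $J_n$ contain the $j\leq n$ such that $x_j(h,h')$ is defined
whenever $h\preceq h'$ and $|h'|=|h|^+\leq T_n$.

\paradot{Construction}
Stop all these computations after $s$ steps, always counting $\mu_1$ as
defined. This gives a guess $(S,T,I,J)$ for $(T_{n-1},T_n,I_n,J_n)$, with
$S<T\leq T_n$, which is correct for large $s$. As $s$ grows, $(S,T)$ changes
only when a machine with at most $n$ states halts. While $(S,T)$ is
unchanged, $I$ and $J$ can only grow. So the number of successive guesses is
bounded by a computable function of $n$.

For each new guess we append two beliefs to a list for $n$. The first is $M$
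on histories of length at most $T$ and zero on longer ones. The second is
$$
 \zeta(h)=\left\{\begin{array}{ll}
 M(h)&\mbox{if }|h|\leq S,\\
 M(z)\,\phi(h|z)&\mbox{if }S<|h|\leq T,\\
 0&\mbox{if }|h|>T,\end{array}\right.
$$
where $z$ is the prefix of $h$ of length $S$, and $\phi$ is the forecast of
Theorem \ref{thm:fin} for the guessed data. By the third property in that
theorem, the listed beliefs $\zeta_{n,1},\ldots,\zeta_{n,m_n}$ are uniformly
lower semicomputable. We have $m_n\leq d_n$ for a computable sequence $d_n$.

Define
$$
 \rho_n=\frac1{2n^3\kappa_n},\qquad u_2=\frac12,\qquad
 u_{n+1}=u_n\rho_n^{d_n},\qquad w_{n,d}=u_n\rho_n^{d_n-d}
 \quad(1\leq d\leq d_n).
$$
When all the weights are arranged in decreasing order, the one after
$w_{n,d}$ is $\rho_nw_{n,d}$. Hence they sum to at most $1$, and those
smaller than $w_{n,d}$ sum to at most $2\rho_nw_{n,d}$. Let
$$
 \xi=\sum_{n\geq2}\ \sum_{d\leq m_n}w_{n,d}\,\zeta_{n,d}.
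$$
This is a lower semicomputable belief, so $\xi\leq CM$. For $|h|\leq T_n$ the
term with $d=m_n-1$ gives $\xi(h)\geq u_{n+1}M(h)>0$. Together with
\eqref{eq:bb} for $f(n)=1/u_{n+1}$, this proves the first statement.

\paradot{The last guess decides}
Let $\mu=\mu_k$ be total and choose $c>0$ with $M\geq c\mu$. Fix a computable
task that fits and an $\eta$-rational policy $\pi$. Some total $x_j$ is within
$1/(|h|+1)$ of the schedule of the task. Let $n\geq\max(j,k,2)$, so that
$k\in I_n$ and $j\in J_n$. Write $w=w_{n,m_n}$ and $\zeta=\zeta_{n,m_n}$.

The beliefs listed for earlier periods vanish when $|h|>T_{n-1}$. On such
histories $\xi=w\zeta+R$, where $R$ is the sum of the terms with weights
smaller than $w$. It is a belief with $R(\emptyset)\leq2\rho_nw$. Under
$P^\pi_\mu$ the ratio $R(h_t)/\mu(h_t)$ is a nonnegative supermartingale. With
probability at least $1-1/n^2$ we therefore have, at all inner times $t$ of
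period $n$,
$$
 R(h_t)\leq2n^2\rho_nw\,\mu(h_t)=\frac{w\,\mu(h_t)}{n\kappa_n}
 \leq\frac{w\,\zeta(h_t)}{cn}.
$$
The last step uses $\zeta(h_t)\geq c\mu(h_t)/\kappa_n$.

The product $\nu(h)V^{\pi'}_\nu(h)$ is linear in $\nu$. So on this event
$V^{\pi'}_\xi(h_t)$ is within $1/(cn)$ of $V^{\pi'}_\zeta(h_t)$ for every policy
$\pi'$. By \eqref{eq:trunc} and the choice of $x_j$, condition \eqref{eq:hyp}
then holds with $\delta=\eta+o(1)$ as $n\to\infty$. Theorem \ref{thm:fin} shows
that, with probability at least $1-4/n^2$, we have $\Delta_t\leq2\eta+o(1)$ in
period $n$ outside $3n^{13}$ blocks. As in Theorem \ref{thm:main}, it follows for
$\eps>2\eta$ that almost surely $B_\eps(T)\leq n^{15}$ for $T$ in period $n$ and
$n$ large. By \eqref{eq:bb} this is at most $g(T)$.

\paradot{Real probabilities}
For a general computable $\mu$ there is a total $\mu_k$ with
$\mu_k(e|ha)\geq(1-2^{-|h|-1})\mu(e|ha)$ for all $h,a,e$. To find it,
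approximate $\mu(\cdot|ha)$ closely enough and mix in a little of the uniform
distribution. Since $\prod_{t\geq0}(1-2^{-t-1})>1/4$, we have
$P^\pi_\mu\leq4P^\pi_{\mu_k}$, so almost sure statements pass from $\mu_k$ to
$\mu$. Summing the total variation distances of the single steps shows that
$|V^{\pi'}_\mu(h)-V^{\pi'}_{\mu_k}(h)|\leq2^{-|h|}$ for all $\pi'$. The gaps in the
two environments thus differ by $o(1)$, and the second statement follows for
$\mu$.
\end{proof}

\begin{example}
Take computable blocks such that the one starting at $t$ has length
$\Theta(t/\log t)$, and let $g(T)=\Theta(\sqrt{\log T})$. The belief of Theorem
\ref{thm:comp} then makes every rational policy weakly asymptotically optimal in
every computable environment, for every computable task whose horizons are
$o(t/\log t)$. By Proposition \ref{p:real} it does so for every geometric task as
well.
\end{example}

\section{Rational Agents in Unknown Games}\label{five}

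Rational players with a grain of truth approach equilibrium in repeated games when
they know their own payoffs and observe each other's actions \cite{KL93}. In an
unknown game they may fail to do so, and the general convergence theorem of
\cite{LTF16} is for players who use Thompson sampling (see also \cite{WHLT25}). We
obtain a result of this kind for exact maximizers. As in \cite{LTF16}, a fixed point
is needed because the other players are part of each player's environment.

\begin{definition}[Game]
A game has finitely many players. At each time every player chooses an action, and
the game draws one percept for each player from a joint distribution that may depend
on all past actions and percepts and on the current actions. A player sees only its
own actions and percepts.
\end{definition}

All players use the same task. Their interests can still differ, since rewards can be
carried by the percepts. Let $\Pi$ be the compact metrizable space of deterministic
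policies and let $Q$ be a Borel probability on $\Pi$. If the other players of a game
$G$ draw their policies independently from $Q$, then player $i$ faces an environment
$\mu^Q_{G,i}$. Here $\mu^Q_{G,i}(h)$ is the probability of receiving the percepts of $h$
when taking the actions of $h$. Conditional probabilities after impossible histories
are chosen arbitrarily. As in \cite{LTF16}, the player is playing an
\emph{$\eps$-best response} at time $t$ if its gap in this environment is at most
$\eps$.

\begin{theorem}[Equilibrium in unknown games]\label{thm:game}
Fix a task that fits the blocks, an order $g$ and a countable set of games, for example
all computable ones. There is a probability $Q$ on $\Pi$ with the following properties.
\begin{enumerate}
\item $Q$-almost every policy is rational for a strictly positive proper belief that
satisfies \eqref{eq:near} for all the environments $\mu^Q_{G,i}$.
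\item Let the players of any of the games draw their policies independently from $Q$.
Almost surely, for every $\eps>0$ and all large $T$, each player plays an $\eps$-best
response at all times $t\leq T$ outside at most $g(T)$ blocks.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu^Q_1$ be uniform and let $\mu^Q_2,\mu^Q_3,\ldots$ list the $\mu^Q_{G,i}$ in an order
that does not depend on $Q$. Each $\mu^Q_k(h)$ is a polynomial in the $Q$-probabilities of
finitely many clopen sets, so it is continuous in $Q$ for the weak topology. The numbers
$T_n$, $c_k$ and $\beta_n$ in the proof of Theorem \ref{thm:main} do not depend on the class
of environments. Let $K(Q)$ be the set of $\pi\in\Pi$ such that
\begin{enumerate}
\item[(i)] $\pi$ is rational for some proper belief $\xi$ with
$\xi(h)\geq c_k\mu^Q_k(h)/g(|h|)$ for all $k$ and $h$;
\item[(ii)] \eqref{eq:period} holds for $\pi$ and $\mu^Q_k$ with $\eta=0$, for all $k$ and
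$n\geq\max(k,2)$.
\end{enumerate}
That proof shows that $K(Q)$ is not empty.

We check that $K$ has a closed graph. Let $Q_m\to Q$ and $\pi_m\to\pi$, with
$\pi_m\in K(Q_m)$ and corresponding beliefs $\xi_m$. Along a subsequence, $\xi_m$ converges
pointwise to a proper belief $\xi$. It satisfies the inequalities in (i), and the case $k=1$
shows that it is strictly positive. Since the discounts are summable, $V^\pi_\nu(h)$ and
$V^*_\nu(h)$ are continuous in $(\nu,\pi)$ wherever $\nu(h)>0$. Hence $\pi$ is rational for
$\xi$.

The event in \eqref{eq:period} is a set of histories of length $T_n$ defined through strict
inequalities. A history that belongs to it for $(Q,\pi)$ and has positive probability
therefore belongs to it for $(Q_m,\pi_m)$ when $m$ is large. The probability of each history
converges, so (ii) passes to the limit.

Now let $F(Q)$ be the set of probabilities on $\Pi$ that give mass one to $K(Q)$. It is
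nonempty and convex. Suppose that $Q_m\to Q$ and $Q'_m\to Q'$ with $Q'_m\in F(Q_m)$. By
compactness and the closed graph of $K$, every closed neighborhood of $K(Q)$ contains $K(Q_m)$
for large $m$, and so has $Q'$-mass one. Thus $Q'\in F(Q)$, and $F$ has a closed graph. A
correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to
itself, with a closed graph and nonempty convex values, has a fixed point \cite{Gli52}. So
there is $Q$ with $Q(K(Q))=1$.

The first statement is (i). Conditionally on its own policy $\pi$, the history of player $i$ in
$G$ has law $P^\pi_\mu$ with $\mu=\mu^Q_{G,i}$. The second statement follows from (ii) and the
Borel--Cantelli lemma, as in Theorem \ref{thm:main}.
\end{proof}

For a task with sublinear horizon we can choose the blocks and the order as in Corollary
\ref{cor:opt}. All players then play $\eps$-best responses simultaneously on a set of times of
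density one.

\section{Conclusions}\label{six}

We have shown that maximizing expected reward under a single fixed belief is compatible with
weak asymptotic optimality in every countable class of environments, and that the belief can be
shared by countably many tasks. The failure of AIXI to explore can be removed by changing its
belief by a factor that grows more slowly than any computable order, without leaving the lower
semicomputable beliefs. The results concern what rational agents can achieve in principle. The
beliefs are specially constructed, the constants are very large, and asymptotic optimality does
not protect an agent from irreversible mistakes \cite{CCH21}.

\begin{small}
\begin{thebibliography}{WHLT25}

\bibitem[BT02]{BT02} R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for
near-optimal reinforcement learning. {\em JMLR}, 3:213--231, 2002.

\bibitem[CCH19]{CCH19} M.~K. Cohen, E.~Catt, and M.~Hutter. A strongly asymptotically optimal agent
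in general environments. In {\em IJCAI}, pages 2179--2186, 2019.

\bibitem[CCH21]{CCH21} M.~K. Cohen, E.~Catt, and M.~Hutter. Curiosity killed or incapacitated the cat
and the asymptotically optimal agent. arXiv:2006.03357, 2021.

\bibitem[DS96]{DS96} P.~Dayan and T.~Sejnowski. Exploration bonuses and dual control.
{\em Machine Learning}, 25:5--22, 1996.

\bibitem[FH26]{FH26} D.~Fudenberg and K.~He. Patient learning in endogenous environments.
arXiv:2611.37896, 2026.

\bibitem[Gli52]{Gli52} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem,
with application to Nash equilibrium points. {\em Proc. AMS}, 3:170--174, 1952.

\bibitem[Hut02]{Hut02} M.~Hutter. Self-optimizing and Pareto-optimal policies in general environments
based on Bayes-mixtures. In {\em COLT}, 2002.

\bibitem[Hut05]{Hut05} M.~Hutter. {\em Universal Artificial Intelligence}. Springer, 2005.

\bibitem[KB82]{KB82} P.~R. Kumar and A.~Becker. A new family of optimal adaptive controllers for Markov
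chains. {\em IEEE Trans. Automatic Control}, 27:137--146, 1982.

\bibitem[KimL26]{KimL26} Y.~Kim and J.~Lee. A model-free universal AI. arXiv:2602.23242, 2026.

\bibitem[KL93]{KL93} E.~Kalai and E.~Lehrer. Rational learning leads to Nash equilibrium.
{\em Econometrica}, 61:1019--1045, 1993.

\bibitem[KS02]{KS02} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time.
{\em Machine Learning}, 49:209--232, 2002.

\bibitem[Lat13]{Lat13} T.~Lattimore. {\em Theory of General Reinforcement Learning}. PhD thesis,
Australian National University, 2013.

\bibitem[LeH15]{LeH15} J.~Leike and M.~Hutter. Bad universal priors and notions of optimality.
In {\em COLT}, 2015. arXiv:1510.04931.

\bibitem[LH11]{LH11} T.~Lattimore and M.~Hutter. Asymptotically optimal agents. In {\em ALT}, 2011.
arXiv:1107.5537.

\bibitem[LH14]{LH14} T.~Lattimore and M.~Hutter. General time consistent discounting.
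{\em Theoretical Computer Science}, 519:140--154, 2014.

\bibitem[LLOH16]{LLOH16} J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter. Thompson sampling is
asymptotically optimal in general environments. In {\em UAI}, 2016. arXiv:1602.07905.

\bibitem[LTF16]{LTF16} J.~Leike, J.~Taylor, and B.~Fallenstein. A formal solution to the grain of truth
problem. In {\em UAI}, 2016. arXiv:1609.05058.

\bibitem[Ors10]{Ors10} L.~Orseau. Optimality issues of universal greedy agents with static priors.
In {\em ALT}, 2010.

\bibitem[Ors13]{Ors13} L.~Orseau. Asymptotic non-learnability of universal agents with computable horizon
functions. {\em Theoretical Computer Science}, 473:149--156, 2013.

\bibitem[Rad62]{Rad62} T.~Rad\'o. On non-computable functions. {\em Bell System Technical Journal},
41:877--884, 1962.

\bibitem[SH11]{SH11} P.~Sunehag and M.~Hutter. Axioms for rational reinforcement learning.
In {\em ALT}, 2011. arXiv:1107.5520.

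\bibitem[SH15]{SH15} P.~Sunehag and M.~Hutter. Rationality, optimism and guarantees in general
reinforcement learning. {\em JMLR}, 16:1345--1390, 2015.

\bibitem[WHLT25]{WHLT25} C.~Wyeth, M.~Hutter, J.~Leike, and J.~Taylor. Limit-computable grains of truth
for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.

\end{thebibliography}
\end{small}

\end{document}
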